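# Sharp logarithmic thresholds for solving the multiple-set split equality problem with two step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel projection algorithm of Zhao and Zong for the multiple-set split equality problem uses one step size for both variables. We give the variables separate step sizes $\gamma_n,\beta_n$ and determine how closely these must agree. We assume that the problem is consistent, the weights are fixed, and the step sizes lie between a positive constant and $1/L$, where $L$ is the standard Lipschitz bound for the gradient of the proximity function. For closed convex sets in Hilbert spaces, a nonincreasing bound $|\beta_n/\gamma_n-1|\le\epsilon_n$ guarantees weak convergence if and only if $\sum\epsilon_n^2/n<\infty$. For closed affine sets the threshold has order $1/\log\log n$. A sufficiently small multiple of this bound, depending on the range of the step sizes, guarantees strong convergence, while a large multiple allows unbounded iterates.

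**MSC:** 47J25; 47A60; 65K05; 90C25

**Keywords:** Multiple-set split equality problem; Parallel iterative algorithm; Variable metric; Weak and strong convergence; Hilbert space

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and nonempty closed convex sets $C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$. The multiple-set split equality problem (MSEP) asks for

$$x^*\in\bigcap_{i=1}^pC_i,\qquad y^*\in\bigcap_{j=1}^rQ_j\qquad\text{with } Ax^*=By^*. \tag{1.1}$$

The case $p=r=1$ is due to Moudafi [1]. Zhao and Zong [2] gave parallel, cyclic and mixed algorithms for a fixed-point version of (1.1). For projections and fixed weights, their parallel algorithm is

$$\begin{cases}
u_n=x_n-\sum_{i}\alpha_iP_{C_i}x_n+A^*(Ax_n-By_n),\\
x_{n+1}=x_n-\gamma_nu_n,\\
v_n=y_n-\sum_{j}\alpha'_jP_{Q_j}y_n-B^*(Ax_n-By_n),\\
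y_{n+1}=y_n-\beta_nv_n,
\end{cases}\tag{1.2}$$

with $\gamma_n=\beta_n$. They proved weak convergence when this common value is chosen freely in a self-adaptive interval.

The fixed-point system from which they derived the algorithm, [2, Eq. (2.7)], has two independent parameters, one for each variable. It is therefore natural to ask how much of this independence the iteration can keep. We measure it by the *mismatch*

$$\mu_n=\beta_n/\gamma_n-1,$$

and ask which bounds $|\mu_n|\le\epsilon_n$ guarantee convergence.

With two step sizes, (1.2) is a variable metric gradient method. The standard convergence theory is that of Combettes and Vũ [3], in which the metrics satisfy

$$(1+\eta_n)W_n\succcurlyeq W_{n+1},\qquad \sum\eta_n<\infty. \tag{1.3}$$

Conditions of this type are also used for scaled gradient projection [4], for forward–backward methods [5], and in recent work [6, 7]. For (1.2), condition (1.3) amounts to bounded variation of $\beta_n/\gamma_n$. A bound on the mismatch ensures this only if $\sum\epsilon_n<\infty$. For the proximal point method, Han and He [8] showed that relative errors need only be square summable, which corresponds here to $\sum\epsilon_n^2<\infty$. Both conditions force a monotone bound to decay like a power of $n$.

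We show that the true thresholds are logarithmic and depend on the geometry of the sets. Under assumptions (A1)–(A3) of Section 3, we prove the following.

- For convex sets and nonincreasing $\epsilon_n$, weak convergence is guaranteed exactly when $\sum\epsilon_n^2/(n+1)<\infty$ (Theorems 3.1 and 3.2).
- For affine sets, strong convergence holds if $\limsup|\mu_n|\log\log n$ is small enough (Theorem 4.1). The iterates can be unbounded with $\limsup|\mu_n|\log\log n\le4\pi^2$, even when the only constraint is $Ax=By$ (Theorem 4.2).

To our knowledge, neither threshold has appeared before. Several of the tools are classical. Adding a time-weighted objective value to the squared distance is a standard device; see Güler [9]. Orbits that keep entering new directions occur in the examples of Baillon [10] and Hundal [11], and fitting convex data to a prescribed orbit is the method of [12, 13]. In the affine case we use Beurling's norm [14] and the Rademacher–Menshov bisection argument, which also underlies the logarithmic bound for triangular truncation [15]. The affine counterexample uses Szegő's description of weighted projections by outer functions [16].

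## 2 Preliminaries

### 2.1 Concepts

Put $H=H_1\times H_2$ and write $z=(x,y)$. Define

$$Gz=Ax-By,\qquad Jz=(0,y),\qquad L=1+\|G\|^2,$$

and let $\Gamma$ be the solution set of (1.1). Recall that a point $c$ of a closed convex set $C$ equals $P_Cx$ if and only if $\langle x-c,c'-c\rangle\le0$ for all $c'\in C$.

We write $a\lesssim b$ for $a\le Mb$ with a constant $M$, and $a\asymp b$ for $a\lesssim b\lesssim a$. For vectors, $O(\cdot)$ refers to the norm.

### 2.2 Mathematical model

The proximity function of [2] is

$$h(z)=\frac12\sum_i\alpha_i\|x-P_{C_i}x\|^2+\frac12\sum_j\alpha_j'\|y-P_{Q_j}y\|^2+\frac12\|Gz\|^2 .$$

Suppose that each family of weights is positive with sum one. Then $h$ is convex, $\nabla h$ is $L$-Lipschitz, and $\Gamma=\{h=0\}$. Iteration (1.2) reads

$$z_{n+1}=z_n-\gamma_n(I+\mu_nJ)\nabla h(z_n). \tag{2.1}$$

If all the sets are affine and $z^*\in\Gamma$, there is a self-adjoint operator $S$ such that

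$$\nabla h(z)=S(z-z^*),\qquad 0\le S\le LI,\qquad \Gamma=z^*+\ker S. \tag{2.2}$$

### 2.3 Known lemmas

**Lemma 2.1** ([17]) *Suppose nonnegative sequences satisfy $V_{n+1}\le(1+\eta_n)V_n-d_n$ and $\sum\eta_n<\infty$. Then $V_n$ converges and $\sum d_n<\infty$.*

**Lemma 2.2** (Opial; see [17]) *Let $\Gamma\neq\emptyset$. If $\|z_n-z\|$ converges for every $z\in\Gamma$, and all weak cluster points of $\{z_n\}$ lie in $\Gamma$, then $\{z_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 2.3** (von Neumann's inequality for a half-plane [18]) *Let $V$ be a bounded operator on a complex Hilbert space with $\operatorname{Re}\langle Vu,u\rangle\ge-\frac12\|u\|^2$ for all $u$. If a rational function $R$ satisfies $|R(\zeta)|\le M$ for $\operatorname{Re}\zeta\ge-\frac12$, then $\|R(V)\|\le M$.*

## 3 Parallel iterative algorithm for convex sets

We work under three assumptions.

(A1) $\Gamma\ne\emptyset$.

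(A2) The weights $\alpha_i,\alpha_j'$ are positive and independent of $n$, and $\sum\alpha_i=\sum\alpha_j'=1$.

(A3) There is $\tau>0$ such that $\gamma_n,\beta_n\in[\tau,1/L]$ for all $n$.

**Algorithm 3.1** Choose $z_0\in H$ and generate $z_n=(x_n,y_n)$ by (1.2).

*Remark 3.1* If $G\neq0$, the self-adaptive interval of [2] contains $[\tau,1/L]$ once its margin is small enough. Thus, in the counterexamples below, each of the two step sequences would be admissible in [2] as a common step size.

**Theorem 3.1** *Assume* (A1)–(A3). *Suppose that there are numbers $q_n$ with $\inf q_n>0$ such that*

$$\sum|q_{n+1}-q_n|<\infty,\qquad \sum\frac{(\beta_n/\gamma_n-q_n)^2}{n+1}<\infty .$$

*Then Algorithm 3.1 converges weakly to a point of $\Gamma$, and $h(z_n)=o(1/n)$. In particular, this holds if $\sum\mu_n^2/(n+1)<\infty$.*

*Proof* Write $h_n=h(z_n)$, $g_n=\nabla h(z_n)$ and $d_n=\beta_n/(\gamma_nq_n)-1$. The descent lemma and (A3) give

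$$h_{n+1}\le h_n-\tfrac\tau2\|g_n\|^2. \tag{3.1}$$

Fix $z^*\in\Gamma$. Put $\|z\|_n^2=\|x\|^2+q_n^{-1}\|y\|^2$ and $E_n=\|z_n-z^*\|_n^2$. By convexity, $\langle g_n,z_n-z^*\rangle\ge h_n$. Hence, for constants $M,M'$,

$$\begin{aligned}
\|z_{n+1}-z^*\|_n^2&\le E_n-2\gamma_n\langle g_n,z_n-z^*\rangle-2\gamma_nd_n\langle v_n,y_n-y^*\rangle+M\|g_n\|^2\\
&\le\Bigl(1+\frac{M'd_n^2}{n+1}\Bigr)E_n-2\tau h_n+\Bigl(\frac{\tau^2}{2}(n+1)+M\Bigr)\|g_n\|^2,
\end{aligned}$$

where the second line uses Young's inequality. Add (3.1) multiplied by $\tau(n+1)+2M/\tau$. For $V_n=E_n+(\tau n+2M/\tau)h_n$ we obtain

$$V_{n+1}\le\Bigl(1+\frac{|q_{n+1}-q_n|}{q_{n+1}}\Bigr)\Bigl(1+\frac{M'd_n^2}{n+1}\Bigr)V_n-\tau h_n .$$

By Lemma 2.1, $V_n$ converges and $\sum h_n<\infty$. Since $h_n$ is nonincreasing, $nh_n\to0$, and so $E_n$ converges. Weak cluster points lie in $\Gamma$ because $h$ is weakly lower semicontinuous. Now apply Lemma 2.2 in the norm determined by $\lim q_n$. □

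*Remark 3.2* The proof applies to every convex function with Lipschitz gradient and minimum value zero. The bound $1/L$ serves only to give (3.1) and bounded step sizes. Inequality (3.1) can be checked without knowing $\|A\|$ or $\|B\|$.

For the converse, we first prescribe an orbit and then construct the sets.

**Lemma 3.1** *Let $X$ be a Hilbert space and $v^*\in X$. For $t$ in an index set, let $c(t),g(t)\in X$ and $N(t)>0$, and put*

$$\ell_t(v)=N(t)+\langle g(t),v-c(t)\rangle/N(t).$$

*Suppose that*

$$\ell_t(c(s))\le N(s),\qquad \ell_t(v^*)\le0\qquad\text{for all }s,t. \tag{3.2}$$

*Then there are closed convex sets $C_1,C_2\subset X\times\mathbb R$, both containing $(v^*,0)$, such that*

$$\tfrac12(P_{C_1}+P_{C_2})\bigl(c(t)+g(t),0\bigr)=(c(t),0)\qquad\text{for all }t.$$

*Proof* Let $C_1=\{(v,\lambda):\lambda\ge\ell_t(v)\text{ for all }t\}$, and let $C_2$ be its reflection in $X\times\{0\}$. By (3.2), $C_1$ contains $(v^*,0)$ and every point $(c(t),N(t))$. For $(v,\lambda)\in C_1$,

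$$\bigl\langle(g(t),-N(t)),(v-c(t),\lambda-N(t))\bigr\rangle=N(t)(\ell_t(v)-\lambda)\le0 .$$

So the two projections are $(c(t),\pm N(t))$. □

**Theorem 3.2** *Let $\{\epsilon_n\}$ be positive and nonincreasing, with $\sum\epsilon_n^2/(n+1)=\infty$. There are an MSEP with $p=2$, $r=1$ and $H_2=H_3=\mathbb R$, and a run of Algorithm 3.1 satisfying* (A1)–(A3), *such that $|\mu_n|\le\epsilon_n$ for all $n$ and $\|x_n\|\to\infty$.*

*Proof* Divide $\epsilon_n$ by a large multiple of $(\sum_{k\le n}\epsilon_k^2/(k+1))^{1/2}$. By the Abel–Dini theorem the series still diverges, so we may assume $\epsilon_n\le\frac14$ and $\epsilon_n\to0$.

We shall choose a small $\delta>0$, then a large $K$, and then a small $\eta>0$ with $K\eta\le1$. Implied constants do not depend on these three numbers.

*Step 1. Auxiliary functions.* Put $t_0=1/\eta$ and $\bar\epsilon(\theta)=\epsilon_{\lceil t_0e^{\theta/\eta}\rceil}$ for $\theta\in\mathbb R$. Then $\int_0^\infty\bar\epsilon^{\,2}=\infty$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

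$$b(\theta)=\frac12\int_0^1\bar\epsilon(\theta+\phi)\chi'(\phi)\,d\phi,\qquad a(\theta)=\int_0^\infty b(\theta-\phi)e^{-\phi}\,d\phi .$$

Both functions are smooth, positive and nonincreasing, and they tend to zero. Moreover,

$$\bar\epsilon(\theta+1)\le2b(\theta)\le\bar\epsilon(\theta),\qquad b\le a\le\tfrac18,\qquad a'=b-a\ge-a,\qquad\int_0^\infty a^2=\infty .$$

Since $\bar\epsilon(\theta)\le2b(\theta-1)\le2e\,a(\theta)$, every derivative of $b$, and hence of $a$, is $O(a)$. For $\theta\ge0$ set

$$\begin{gathered}
Y(\theta)=-\delta\int_\theta^\infty a(\phi)\cos\phi\,d\phi,\qquad
\Omega(\theta)=\frac\delta2\int_\theta^\infty a(\phi)b(\phi)\cos2\phi\,d\phi-\frac\delta4a(\theta)^2,\\
U(\theta)=a(\cdot)\chi(\theta-\cdot)\in L^2(-1,\infty).
\end{gathered}$$

The functions $Y,\Omega$ are $O(\delta a)$ by the second mean value theorem, and their derivatives are $O(\delta a)$ by the bounds above. The derivatives of $U$ are $O(a)$, and $\|U'\|\ge a$. Also, $U(\theta)$ is pointwise nondecreasing in $\theta$, and $\|U(\theta)\|\to\infty$. From $a'=b-a$ we get

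$$\Omega'+(b\cos\theta)Y'=\tfrac\delta2a^2. \tag{3.3}$$

*Step 2. The orbit.* For real $t\ge t_0$, evaluate these functions at $\theta=\eta\log(t/t_0)$. Primes still denote derivatives in $\theta$. Write $\Delta Z(t)=Z(t+1)-Z(t)$ and $X=\mathbb R^2\times L^2(-1,\infty)$. Define

$$\begin{gathered}
\gamma=\tfrac14,\qquad \beta(t)=\frac{\gamma}{1+b\cos\theta},\qquad w=\frac{\Delta Y}{\beta},\qquad \xi=(Y+w,\ \Omega-2Y-w,\ U),\\
g=-\Delta\xi/\gamma-(w,0,0),\qquad c=\xi-g .
\end{gathered}$$

Suppose that (3.2) holds for some $N(t)$ and $v^*$. Take $H_1=X\times\mathbb R$ with the sets of Lemma 3.1 and equal weights. Let $A$ be the first coordinate functional, $B=1$ and $Q_1=\mathbb R$. This problem is consistent, and $L=3$. By construction,

$$x_n=(\xi(t),0),\qquad y_n=Y,\qquad \gamma_n=\gamma,\qquad\beta_n=\beta(t)\qquad(t=t_0+n)$$

satisfy (1.2), with $Ax_n-By_n=w$. The step sizes lie in $[\frac29,\frac27]$, we have $|\mu_n|\le2b\le\epsilon_n$, and $\|x_n\|\to\infty$. It remains to arrange (3.2).

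*Step 3. The function $N$.* Put $D=t\,d/dt$ and $\varrho=\eta a$. Write $Z=O^*(k)$ if $D^jZ=O(k)$ for each $j\ge0$. If $DZ=O^*(k)$ with $k$ nonincreasing, Taylor's formula with integral remainder gives $t\Delta Z=DZ+O^*(k/t)$. It follows that $w$ and $g$ are $O^*(\varrho/t)$, and that

$$\begin{aligned}
F:=-\gamma tg&=\eta\bigl((2+b\cos\theta)Y',\ \Omega'-2Y',\ U'\bigr)+O^*(\varrho/t),\\
V:=Dc&=\eta\bigl(Y',\ \Omega'-2Y',\ U'\bigr)+O^*(\varrho/t).
\end{aligned}$$

Since $1/t\le\eta$, for small $\delta$ and $\eta$ we have

$$F,V=O(\varrho),\qquad DF,DV=O(\eta\varrho),\qquad m:=\langle F,V\rangle\asymp\varrho^2,\qquad Dm=O(\eta m).$$

Define $N(t)>0$ by $N(t)^2=\frac2\gamma\int_t^\infty m(s)s^{-2}\,ds$. Then

$$\gamma tN^2=(2+O(\eta))m,\qquad DN=\langle g/N,V\rangle=\bigl(-\tfrac12+O(\eta)\bigr)N. \tag{3.4}$$

Also

$$\ell_t(v)=N(t)\Bigl(1-\frac{\langle F(t),v-c(t)\rangle}{\gamma tN(t)^2}\Bigr). \tag{3.5}$$

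In particular, $\ell_t(v)\le0$ whenever $\langle F(t),v-c(t)\rangle\ge3m(t)$.

*Step 4. The first inequality in* (3.2). Let $d=|\log(s/t)|$. Functions without an argument are evaluated at $t$.

Suppose that $s<t$ and $d>K$. Then $\|c(s)-c(t)\|\lesssim\varrho\,de^{\eta d}$. For large $K$ and small $\eta$, (3.4) and (3.5) give

$$\ell_t(c(s))\le N(t)\bigl(1+O(de^{\eta d})\bigr)\le N(t)e^{d/3}\le N(s).$$

Suppose that $s>t$ and $d>K$. Put $\kappa=\min\{\eta d,1\}\ge\eta K$. Up to an error $O(\eta\varrho)$, the vector $c(s)-c(t)$ is the increment of $(Y,\Omega-2Y,U)$ over $[\theta,\theta+\eta d]$. The first two coordinates of this increment are $O(\delta\kappa a)$. The third coordinate of $F$ is the nonnegative function $F^3=t\Delta U=\eta U'+O(\eta\varrho)$. Monotonicity of $U$ and Taylor's formula give, for a small absolute constant $\kappa_0$,

$$\langle F^3,U(\theta+\eta d)-U(\theta)\rangle\ge\langle F^3,U(\theta+\kappa_0\kappa)-U(\theta)\rangle\ge\tfrac12\kappa_0\kappa\varrho a .$$

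For small $\delta$ and large $K$ we conclude that

$$\langle F,c(s)-c(t)\rangle\ge\tfrac14\kappa_0K\varrho^2-O(\eta\varrho^2)\ge3m .$$

Hence $\ell_t(c(s))\le0<N(s)$.

Suppose finally that $d\le K$. By (3.4),

$$N(s)-\ell_t(c(s))=\int_t^s\!\!\int_t^{t_1}\bigl\langle D(g/N)(t_2),V(t_1)\bigr\rangle\frac{dt_2}{t_2}\frac{dt_1}{t_1},\qquad D(g/N)=\frac{\frac12F+O(\eta\varrho)}{\gamma tN}.$$

Here $V(t_1)=V(t_2)+O(K\eta\varrho(t_2))$, so the integrand is positive when $K\eta$ is small. The double integral is then nonnegative for either order of $s$ and $t$.

*Step 5. The solution.* By definition, the first two coordinates of $F$ satisfy

$$F^1+F^2=t\bigl(\Delta\Omega+(b\cos\theta)\Delta Y\bigr).$$

Between $t$ and $t+1$, the function $b\cos\theta$ changes by $O(\eta a/t)$. Thus (3.3) gives $F^1+F^2\ge\frac14\delta\eta a^2$ for small $\eta$.

The first two coordinates of $c$ are $O(a)$. The function $F^3$ is supported in $[\theta-1,\theta+1]$, where the third coordinate of $c$ has norm $O(a)$. Hence $\langle F,c\rangle+3m=O(\eta a^2)$. For $v^*=(R,R,0)$ with $R$ large, we obtain $\langle F,v^*-c\rangle\ge3m$ for every $t$. This proves (3.2). □

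**Corollary 3.1** *Let $\{\epsilon_n\}$ be positive and nonincreasing. Algorithm 3.1 converges weakly to a solution for all data satisfying* (A1)–(A3) *and $|\mu_n|\le\epsilon_n$ if and only if $\sum\epsilon_n^2/(n+1)<\infty$. For $\epsilon_n=(\log(n+2))^{-s}$, this means $s>\frac12$.*

## 4 Parallel iterative algorithm for affine sets

We now assume that all the sets are closed affine subspaces. After a translation and a rescaling, (2.1) and (2.2) become

$$z_{n+1}=z_n-\gamma_n(I+\mu_nJ)Sz_n,\qquad 0\le S\le I,\qquad\tau\le\gamma_n\le1, \tag{4.1}$$

where $\tau$ now denotes the former $\tau L$. Until the end of the proof of Theorem 4.1, constants depend only on $\tau$.

Fix a horizon $N\ge1$ and put $\Lambda_N=\log\log(N+15)$. For $a=(a_m)_{0\le m<N}\in\mathbb R^N$, extended by zeros, and $v\in H^N$, define

$$|a|_*=\sup_{n\ge1}\Bigl(\frac1n\sum_{m<n}a_m^2\Bigr)^{1/2},\qquad [v]=\sup_{|a|_*\le1}\Bigl\|\sum_{m<N}a_mv_m\Bigr\| .$$

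Note that $|a|_*\le\max|a_m|$. The double logarithm comes from the following lemma.

**Lemma 4.1** *Let $\rho=(\rho_m):[0,1]\to\mathbb R^N$ be Lipschitz. Suppose that*

$$|\rho(0)|_*\lesssim1,\qquad|\rho'(\lambda)|_*\lesssim\min\{N,1/\lambda\}\ \text{ a.e.},\qquad\Bigl|\int_0^1\chi\rho'\Bigr|_*\lesssim1 \tag{4.2}$$

*for all real step functions $\chi$ with $|\chi|\le1$. Then $\|\sum_m\rho_m(S)v_m\|\lesssim\Lambda_N[v]$ for all $v\in H^N$.*

*Proof* Assume $[v]=1$ and put $F(\lambda)=\sum\rho_m(\lambda)v_m$. This curve has length $O(1+\log N)$. Its increments $\xi_j$ over nonoverlapping intervals satisfy $\|\sum\pm\xi_j\|\lesssim1$ for all signs. Averaging over the signs gives $\sum\|\xi_j\|^2\lesssim1$.

Let $\{o_i\}$ be an orthonormal basis of the span of the $v_m$. For a bounded Borel function $Z$ with values in this span, write $Z[S]=\sum_i\langle Z,o_i\rangle(S)o_i$. This operation is linear and continuous under uniform convergence, and $F[S]=\sum\rho_m(S)v_m$.

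Take nested partitions of $[0,1]$ into $2^l$ intervals on which $F$ has equal length. On each interval let $F_l$ be the value of $F$ at the left endpoint. Then $F_l\to F$ uniformly. On each interval of level $l$, the difference $F_l-F_{l-1}$ is either zero or the increment of $F$ over the preceding interval. Spectral projections of disjoint intervals are orthogonal, so

$$\|(F_l-F_{l-1})[S]\|\lesssim\min\{1,2^{-l/2}(1+\log N)\}.$$

Sum over $l\ge1$ and add $\|F(0)\|$. □

For $0\le m\le n\le N$ put $\varphi_{n,m}(\lambda)=\prod_{m\le i<n}(1-\gamma_i\lambda)$.

**Lemma 4.2** *Let $|a|_*\le1$ and $\psi_m(\lambda)=\sum_{m\le n<N}a_n\gamma_n\lambda\varphi_{n,m}(\lambda)$. Then, for $\lambda\in[0,1]$ and $v\in H^N$,*

$$|\psi_0(\lambda)|\lesssim\min\{1,N\lambda\},\qquad\Bigl\|\sum_{m<N}\psi_{m+1}(S)v_m\Bigr\|\lesssim\Lambda_N[v].$$

*Proof* The kernel $k_{n,m}=\gamma_n\lambda\varphi_{n,m}$ satisfies

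$$|k_{n,m}|+\lambda|k_{n,m}'|\lesssim\lambda e^{-\tau\lambda(n-m)/2}. \tag{4.3}$$

Consequently,

$$|\psi_m|+\lambda|\psi_m'|\lesssim\tilde a_m:=\lambda\sum_{j\ge0}e^{-\tau\lambda j/2}|a_{m+j}| .$$

We have

$$\tilde a_m\le N\lambda,\qquad \tilde a_m\lesssim1\ \text{ if }m\lambda\le2,\qquad|(\tilde a_{m+1})_m|_*\lesssim1. \tag{4.4}$$

The first two bounds follow from $\sum_{i<n}|a_i|\le n$ and summation by parts. For the third, averages of length $n\le1/\lambda$ are covered by the second bound. For $n>1/\lambda$, Minkowski's inequality gives

$$\Bigl(\sum_{m<n}\tilde a_{m+1}^2\Bigr)^{1/2}\le\lambda\sum_je^{-\tau\lambda j/2}\sqrt{n+j+1}\lesssim\sqrt n .$$

The estimate of $\psi_0$ follows from (4.4).

Let $T_m$ be the power of two with $T_m\le m+1<2T_m$, and put

$$\kappa_m(\lambda)=\max\{1-T_m\lambda,0\},\qquad\rho_m=\psi_{m+1}-\kappa_m\psi_0 .$$

The family $(\kappa_m)$ satisfies (4.2), and $\|\psi_0(S)\|\lesssim1$. By Lemma 4.1, it suffices to verify (4.2) for $(\rho_m)$. The first two conditions follow from $\rho(0)=0$ and (4.4). For the third, it suffices to show for each power of two $T$ that

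$$\sum_{T\le m+1<2T}\Bigl|\int_0^1\chi\rho_m'\Bigr|^2\lesssim T. \tag{4.5}$$

We use the identities

$$\psi_i-\psi_{i+1}=\gamma_i\lambda(a_i-\psi_{i+1}),\qquad\psi_N=0. \tag{4.6}$$

For $\lambda<1/T$ they give $\rho_m=\lambda\bigl(T\psi_0-\sum_{i\le m}\gamma_i(a_i-\psi_{i+1})\bigr)$. Hence $|\rho_m'|\lesssim T$ by (4.4). This range contributes $O(1)$ to each integral in (4.5).

For $\lambda\ge1/T$ we have $\rho_m=\psi_{m+1}$, which is linear in $a$. By (4.3), the coordinates $a_n$ with $n\ge4T$ contribute to each integral at most a constant times

$$\sum_{n\ge4T}|a_n|\int_{1/T}^\infty e^{-\tau\lambda n/4}\,d\lambda\lesssim\frac1T\sum_n|a_n|e^{-\tau n/(4T)}\lesssim1 .$$

The remaining part of $a$ has Euclidean norm at most $2\sqrt T$. It is therefore enough to prove, for every $a\in\mathbb R^N$ and every step function with $|\chi|\le1$, that

$$\Bigl\|\Bigl(\int_0^1\chi\psi_{m+1}'\Bigr)_m\Bigr\|_2\lesssim\|a\|_2. \tag{4.7}$$

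Define $(Vu)_m=\sum_{i>m}\gamma_iu_i$ on $\mathbb C^N$, and let $\Psi=(\psi_{m+1})_m$. By (4.6), $\Psi=\lambda V(a-\Psi)$, so $\Psi'=V(I+\lambda V)^{-2}a$. The vector in (4.7) is thus $R(V)a$, where

$$R(\zeta)=\int_0^1\frac{\chi(\lambda)\zeta}{(1+\lambda\zeta)^2}\,d\lambda$$

is rational. If $\operatorname{Re}\zeta\ge-\frac12$, then $|1+\lambda\zeta|\ge\max\{\frac12,\lambda|\zeta|\}\ge(1+\lambda|\zeta|)/3$. Hence $|R(\zeta)|\le9$. In the inner product with weights $\gamma_m$,

$$2\operatorname{Re}\langle Vu,u\rangle=\Bigl|\sum\gamma_mu_m\Bigr|^2-\sum\gamma_m^2|u_m|^2\ge-\|u\|^2 .$$

Lemma 2.3 now gives (4.7). □

The next lemma shows that a small mismatch $\epsilon$ can increase the distance to a solution only slightly, over a number of iterations doubly exponential in $1/\epsilon$.

**Lemma 4.3** *There are $c_1,M>0$ with the following property. Suppose that* (4.1) *holds, $|\mu_n|\le\epsilon$ for $n<N$, and $\epsilon\Lambda_N\le c_1$. Put*

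$$\Phi=\varphi_{N,0}(S),\qquad w=\Phi z_0-z_N,\qquad d=(\|z_0\|^2-\|\Phi z_0\|^2)^{1/2}.$$

*Then*

$$\|w\|\le d/2,\qquad\|e^{-\tau NS}w\|\le M\epsilon d,\qquad\|z_N\|^2\le(1+M\epsilon^2)\|z_0\|^2-d^2/2 .$$

*Proof* Put $f_n=\gamma_nSz_n$ and $v_n=\mu_nJf_n$. Since the $\mu_n$ are scalars and $J$ is a fixed contraction, $[v]\le\epsilon[f]$. Variation of constants gives

$$z_n=\varphi_{n,0}(S)z_0-\sum_{m<n}\varphi_{n,m+1}(S)v_m. \tag{4.8}$$

For $|a|_*\le1$ it follows that

$$\sum a_nf_n=\psi_0(S)z_0-\sum\psi_{m+1}(S)v_m .$$

We have $\psi_0^2\lesssim\min\{1,N\lambda\}\lesssim1-\varphi_{N,0}^2$. Lemma 4.2 therefore yields $[f]\lesssim d+\epsilon\Lambda_N[f]$. For small $c_1$ we get $[f]\lesssim d$, and so $[v]\lesssim\epsilon d$.

By (4.8), $w=\sum_m\varphi_{N,m+1}(S)v_m$. The functions $\varphi_{N,m+1}$ are monotone with values in $[0,1]$, and their derivatives are $O(\min\{N,1/\lambda\})$. They satisfy (4.2), so $\|w\|\lesssim\epsilon\Lambda_Nd$. For small $c_1$ this gives the first assertion.

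Summation by parts gives

$$w=\Phi\sum_mv_m+\sum_{i<N}\gamma_iS\varphi_{N,i+1}(S)\sum_{m\ge i}v_m .$$

Each sum of the $v_m$ here has norm at most $[v]$, and $\|Se^{-\tau NS}\|\le1/(\tau N)$. This proves the second assertion.

Finally, $\|\Phi w\|\le\|e^{-\tau NS}w\|\lesssim\epsilon d$, and

$$\|z_N\|^2=\|z_0\|^2-d^2-2\langle z_0,\Phi w\rangle+\|w\|^2 .$$

Young's inequality gives the third assertion. □

**Theorem 4.1** *Assume* (A1)–(A3), *and let all the sets be affine. There is $c>0$, depending only on the product $\tau L$ from* (A3), *such that Algorithm 3.1 converges strongly to a point of $\Gamma$ whenever*

$$\limsup_{n\to\infty}|\mu_n|\log\log n<c .$$

*Proof* Work with (4.1), and take $c=c_1/3$ and $N_i=\lceil\exp(\exp(2^i))\rceil$. For large $i$ we have $|\mu_n|\le c2^{-i}$ for $n\ge N_i$, and $\Lambda_{N_{i+1}}\le3\cdot2^i$. Thus Lemma 4.3 applies to the iteration restarted at $N_i$ and stopped at any time up to $N_{i+1}$. Let $\Phi_i,w_i,d_i$ be its quantities for the whole block.

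By Lemma 2.1, $\{z_{N_i}\}$ is bounded and $d_i\to0$. Hence $w_i\to0$. The block lengths increase, so the second assertion of Lemma 4.3 gives $\sum_i\|\Phi_{i+1}w_i\|<\infty$.

The vectors $s_i=\Phi_iz_{N_i}$ satisfy $s_{i+1}=\Phi_{i+1}s_i-\Phi_{i+1}w_i$. For $j>i$, therefore,

$$\|s_j-\Phi_j\cdots\Phi_{i+1}s_i\|\le\sum_{l\ge i}\|\Phi_{l+1}w_l\| .$$

By the spectral theorem, $\Phi_j\cdots\Phi_{i+1}s_i\to P_{\ker S}s_i$ as $j\to\infty$. So $\{s_j\}$ is a Cauchy sequence with limit $\bar z\in\ker S$, and $z_{N_{i+1}}=s_i-w_i\to\bar z$.

The sequence $z_n-\bar z$ also satisfies (4.1). Lemma 4.3 gives $\|z_n-\bar z\|\lesssim\|z_{N_i}-\bar z\|$ for $N_i\le n\le N_{i+1}$, and so $z_n\to\bar z$. □

The order $1/\log\log n$ cannot be improved. The example is a convolution equation on the circle, in which each variable lives on one half of the circle.

**Theorem 4.2** *There are an MSEP with $p=r=1$, $C_1=H_1$, $Q_1=H_2$ and $L=2$, and step sizes $\gamma_n=\frac12$, $\beta_n\in[\frac14,\frac12]$, such that*

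$$\limsup_{n\to\infty}|\mu_n|\log\log n\le4\pi^2$$

*and Algorithm 3.1 is unbounded for a dense $G_\delta$ set of initial points.*

*Proof* Regard the complex space $H=H_3=L^2(\mathbb T)$ as a real Hilbert space. Let $H_1$ and $H_2$ consist of the functions supported on the lower and upper half-circles, respectively. Define

$$S\zeta^k=e^{-k^2}\zeta^k\quad(k\ge0),\qquad S\zeta^k=\zeta^k\quad(k<0).$$

Take $A=S^{1/2}|_{H_1}$ and $B=-S^{1/2}|_{H_2}$. Then $\Gamma=\{0\}$, and the iteration is $z_{n+1}=(I-W_nS)z_n$ with $W_n=\operatorname{diag}(\gamma_n,\beta_n)$. Let $\mathcal V_k$ be the closed complex span of $\{\zeta^j:j\ge k\}$.

*Step 1. Long stages act as projections.* Stage $k\ge1$ consists of $n_k=\lceil e^{k^2-k}\rceil$ iterations with a constant operator $W$, where $\frac14I\le W\le\frac12I$. Let $\Pi_k$ be the projection onto $\mathcal V_k$ that is orthogonal for the inner product $\langle W^{-1}\cdot,\cdot\rangle$.

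Put $S'=S(I-P_{\mathcal V_k})$. Then $\|S-S'\|=e^{-k^2}$, $\ker S'=\mathcal V_k$, and

$$\langle S'z,z\rangle\ge e^{-(k-1)^2}\operatorname{dist}(z,\mathcal V_k)^2 .$$

In the weighted inner product, $I-WS$ and $I-WS'$ are positive contractions. Consequently,

$$\|(I-WS)^{n_k}-\Pi_k\|\lesssim n_ke^{-k^2}+\exp\bigl(-\tfrac14n_ke^{-(k-1)^2}\bigr)\lesssim e^{-k}. \tag{4.9}$$

*Step 2. Two projections amplify a vector.* Let $m$ be a large power of two. Put

$$a=1-m^{-1/2},\qquad\sigma=\frac{\pi}{2\log\frac{1+a}{1-a}},\qquad\Theta(\zeta)=\exp\Bigl(\mathrm i\sigma\log\frac{1+\zeta}{1-\zeta}\Bigr).$$

In the stages $m<k\le2m$, take $\beta_n=\frac12$ for odd $k$ and $\beta_n=\frac12e^{-2\pi\sigma}$ for even $k$. Do this for all sufficiently large powers of two, and take $\beta_n=\frac12$ in the finitely many earlier stages. For $m<k\le 2m$ we have $|\mu_n|\le2\pi\sigma\le2\pi^2/\log m$ and $\log\log n\le2\log m+O(1)$. This gives the stated bound on the mismatch.

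The functions $\Theta$ and $1/\Theta$ are bounded and analytic in the disc, with $\Theta(0)=1$ and $\Theta(\pm a)=\pm\mathrm i$. On the lower and upper half-circles, $|\Theta|^2$ equals $e^{\pi\sigma}$ and $e^{-\pi\sigma}$, respectively. In an even stage, the weighted norm is therefore proportional to $\|z/\Theta\|$. Multiplication by $\Theta$ maps each $\mathcal V_k$ onto itself. For $z\in\mathcal V_{k-1}$, with Fourier coefficients $\hat z(j)$, it follows that

$$\Pi_kz=\begin{cases}z-\hat z(k-1)\zeta^{k-1},&k\text{ odd},\\ z-\hat z(k-1)\zeta^{k-1}\Theta,&k\text{ even}.\end{cases}$$

The function

$$f(\zeta)=\frac{\zeta\Theta(\zeta)-\mathrm ia}{1-\zeta^2/a^2}$$

is nonzero, and it is bounded and analytic in the disc because its numerator vanishes at $\pm a$. It satisfies $f=-\mathrm ia+\zeta\Theta+a^{-2}\zeta^2f$. Thus $\Pi_{k+2}\Pi_{k+1}(\zeta^kf)=a^{-2}\zeta^{k+2}f$ for even $k\in[m,2m)$, and

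$$\|\Pi_{2m}\cdots\Pi_{m+1}(\zeta^mf)\|=a^{-m}\|f\|\ge e^{\sqrt m}\|f\|. \tag{4.10}$$

*Step 3. The errors are negligible.* Within a stage, the projection and all powers of $I-WS$ have norm at most $(\gamma_n/\beta_n)^{1/2}$, which tends to one. Hence a product of such operators, with at most one from each of the first $2m$ stages, has norm at most $e^{o(m)}$.

The first $m$ stages contain at most $2me^{m^2-m}$ iterations, and $\|S(\zeta^mf)\|\le e^{-m^2}\|f\|$. By telescoping, they move $\zeta^mf$ by at most $e^{-m+o(m)}\|f\|$. By (4.9), the product of the next $m$ stages differs from $\Pi_{2m}\cdots\Pi_{m+1}$ by at most $e^{-m+o(m)}$ in norm.

By (4.10), the linear map from $z_0$ to the iterate at the end of stage $2m$ has norm at least $e^{\sqrt m}-o(1)$. The Banach–Steinhaus theorem completes the proof. □

**Corollary 4.1** *Let $s>0$. Algorithm 3.1 converges to a solution for all affine data satisfying* (A1)–(A3) *and $|\mu_n|=O((\log\log n)^{-s})$ if and only if $s>1$. This is true for both weak and strong convergence.*

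## 5 Results and discussion

For Algorithm 3.1, Theorem 3.1 contains both the bounded variation condition (1.3) and square summability of the mismatch. It lowers the required decay from a power of $n$ to a power of $\log n$, and Theorem 3.2 shows that no weaker condition on a monotone bound suffices. Theorem 4.1 shows that divergence near this threshold requires sets that are not affine. Its proof uses the particular form of a mismatch between two step sizes, namely a scalar multiple of one fixed operator.

Our results concern the parallel algorithm with projections and fixed weights. They do not cover the cyclic and mixed algorithms of [2], or self-adaptive steps for which $h$ increases. Both counterexamples are infinite-dimensional. In the affine case we have determined the order of the threshold, but not the best constant.

## 6 Conclusion

Under (A1)–(A3), the two variables of the MSEP can use different step sizes, and the ratio may approach one very slowly. The critical order of the mismatch is $(\log n)^{-1/2}$ for convex sets and $(\log\log n)^{-1}$ for affine sets.
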